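# The Limits of Generalized Smoothness for Online and Private Learning of Translation-Invariant Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

A basic aim of learning theory is to find out how much randomness in the data makes learning easy. Blanchard, Shetty and Rakhlin showed that a convex family of distributions makes every VC class learnable, online or privately, exactly when it is *generalized smooth*. They also showed that classes of VC dimension one detect every failure. Their test classes are built to fit the family, whereas the usual classes on $\mathbb R^n$ are closed under translations. We determine how much of the characterization survives when test classes must have this symmetry.

For arbitrary families it fails: a family with infinite fragmentation numbers can give regret $O(\sqrt{dT\log T})$ to every invariant class of VC dimension $d$. For adversarial points perturbed by additive noise, it survives against adaptive adversaries, with VC dimension two in place of one. Against oblivious adversaries and under differential privacy it fails again, and no finite VC dimension is a complete test. For every $d$, there is a noise under which all invariant classes of VC dimension $d$ are learnable and one of VC dimension $d+1$ is not. Finally, we characterize the noises under which all invariant VC classes are learnable with pure privacy.

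## 1 Introduction

What can be learned depends on how the data are generated. With independent data, finite VC dimension is enough [VC71]. With adversarial data, or under differential privacy, one needs finite Littlestone dimension, which excludes even thresholds on the line [Lit88, ALMM19]. Smoothed analysis lies between these extremes. An adversary chooses each point, nature perturbs it, and every VC class becomes learnable again if the perturbed points have bounded density [RST11, HRS24].

Blanchard, Shetty and Rakhlin [BSR26] found the weakest assumption of this kind. Suppose the adversary picks distributions from a family $\mathcal U$. Then all VC classes are online learnable if and only if $\mathcal U$ is generalized smooth, that is, uniformly absolutely continuous with respect to one measure. The same condition governs oblivious adversaries, adaptive adversaries, uniform covers and, for convex $\mathcal U$, private learning. In each case it suffices to test classes of VC dimension one.

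The necessity proof finds disjoint sets on which members of $\mathcal U$ concentrate and orders them into a threshold class. Such a class is tied to particular locations in space. Halfspaces, balls, boxes, polynomial thresholds and neural networks with biases are not: a translate of a hypothesis is again a hypothesis. Individual classes of this kind need less than smoothness [BS22, BK25], but those results use the geometry of the class at hand. This leads to the following question.

> *Is generalized smoothness still necessary if only translation-invariant VC classes have to be learned, and is it still enough to test the simplest ones?*

### 1.1 Our Contribution

For arbitrary families the answer is no. We construct a convex family on $[0,1]$ that is not generalized smooth, yet gives every invariant class of VC dimension $d$ regret $O(\sqrt{dT\log T})$ against adaptive adversaries (Theorem 4).

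Our main results concern the original model of smoothed analysis, in which the adversary chooses $z_t$ and the learner sees $z_t+\xi_t$ with $\xi_t\sim\nu$. Here generalized smoothness says that $\nu$ has a density. Under symmetry, the notions that [BSR26] proves equivalent come apart.

| Task | Condition on $\nu$ | VC dimension that must be tested |
|---|---|---|
| All VC classes, online or private [BSR26] | has a density | 1 |
| Invariant VC classes, adaptive online | has a density | 2 |
| Invariant VC classes, pure privacy | vanishes on null VC-sets | unbounded |
| Invariant VC classes, oblivious online or approximate privacy | the previous condition suffices | unbounded |

The second row strengthens the necessity theorem of [BSR26] for additive noise. If $\nu$ has a singular part of mass $\omega$, an invariant class of VC dimension two forces $\omega T/2$ mistakes (Lemma 1), and two cannot be lowered to one (Proposition 3). The adversary uses the singular part as a channel. It writes the earlier history into the difference of every pair of positive examples, where an invariant class can read it.

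The last two rows show where this strengthening stops. Every invariant class of VC dimension $d$ has finite uniform covers as soon as $d+1$ noise samples have a joint density *after a common random shift* (Theorem 7). Some singular noises satisfy this for all $d$. The number $d+1$ is optimal, which yields a hierarchy that is strict at every VC dimension (Theorem 8).

The closest work besides [BSR26] is that of Blanchard and Kpotufe [BK25]. They characterize learnable pairs $(\mathcal F,\mathcal U)$, separate oblivious from adaptive adversaries for particular pairs, and show that smoothness on disagreement regions suffices in the oblivious case. Theorem 7 derives that last property from symmetry alone. Sets whose translates form a VC class are called *VC-sets*, and their structure is studied in [Sim17, AFZ19, Sis21]. Diallo and McDonald [DM25] relate Fourier decay to the VC dimension of translates over finite fields.

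## 2 Preliminaries

We identify classifiers on $\mathbb R^n$ with Borel sets. Lebesgue measure is $\lambda$, and "null" refers to $\lambda$. All classes have the form $\{f_\theta\}$, where $\theta$ ranges over a standard Borel space and $(\theta,x)\mapsto f_\theta(x)$ is Borel. Events quantified over a class are then universally measurable. We write $C$ and $\lesssim$ for absolute constants.

We use the online protocol of [BSR26]. In round $t$, the adversary picks $\mu_t\in\mathcal U$ and the learner picks a classifier $f_t$. Then $x_t\sim\mu_t$ is drawn, and the adversary labels it without seeing $f_t$. Both players may randomize. The regret is
$$\mathbb E\Big[\sum_{t\le T}1\{f_t(x_t)\ne y_t\}-\inf_{f\in\mathcal F}\sum_{t\le T}1\{f(x_t)\ne y_t\}\Big].$$
The adversary is *oblivious* if $(\mu_t)$ is chosen in advance, and *adaptive* otherwise. It is *realizable* if, almost surely, some $f\in\mathcal F$ agrees with all the labels. A class is *weakly learnable* if one algorithm makes $o(T)$ expected mistakes against each adaptive realizable adversary.

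**Definition 1 (Generalized smoothness [BK25, BSR26]).** A family $\mathcal U$ is generalized smooth if there are a distribution $\mu_0$ and a nondecreasing $\rho$ with $\rho(0^+)=0$ such that $\mu(A)\le\rho(\mu_0(A))$ for all $\mu\in\mathcal U$ and all $A$.

The fragmentation number $N_{\mathcal U}(\epsilon)$ is the supremum of the number of disjoint sets $A$ with $\sup_{\mu\in\mathcal U}\mu(A)\ge\epsilon$. It is finite for generalized smooth families.

**Definition 2 (Invariance and additive noise).** A class $\mathcal F$ is *invariant* if $f+w\in\mathcal F$ for all $f\in\mathcal F$ and $w\in\mathbb R^n$. A Borel set is a *VC-set* if its translates have finite VC dimension. A *noise* is a compactly supported distribution $\nu$, and $\nu_z$ is its translate by $z$. The family $\mathcal U_\nu$ consists of all mixtures of the $\nu_z$ with $z\in[0,1]^n$.

A running example is the Riesz product on $[0,1)$,
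$$\nu_R=\prod_{j\ge1}\big(1+j^{-1/2}\cos(2\pi4^jx)\big)\,dx .$$
It is singular because $\sum_j1/j=\infty$ [Zyg59, Ch. V.7]. Its Fourier coefficients satisfy
$$\sum_{l\in\mathbb Z}|\hat\nu_R(l)|^p=\prod_j\big(1+2(2\sqrt j)^{-p}\big)<\infty\qquad\text{for all }p>2. \tag{1}$$

**Definition 3 (Private learning).** A learner $\mathcal A$ is $(\alpha,\beta)$-private if $\mathbb P(\mathcal A(S)\in E)\le e^\alpha\,\mathbb P(\mathcal A(S')\in E)+\beta$ whenever $S,S'$ differ in one example. It is $(\epsilon,\delta)$-accurate if, for every labeled distribution with marginal in $\mathcal U$, its excess error over $\mathcal F$ is at most $\epsilon$ with probability at least $1-\delta$. A class is *purely privately learnable* if it has such a learner with $\beta=0$ for all $\alpha,\epsilon,\delta>0$.

Learners may be improper. Their predictions are Borel functions of the sample, the random seed and the test point.

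We use three standard facts about a class $\mathcal F$ of VC dimension at most $d$, where $d\ge1$, and a distribution $\mu$.

* **(V1)** $\mathcal F$ has at most $(m+1)^d$ traces on $m$ points. The class $\mathcal F\triangle\mathcal F=\{f\triangle g:f,g\in\mathcal F\}$ has VC dimension $O(d)$.
* **(V2)** $\mathcal F$ has an $\eta$-cover in $L^1(\mu)$ of size $(C/\eta)^d$ [Hau95]. Some set of $Cd\eta^{-1}\log(2/\eta)$ points of the support of $\mu$ meets every member of measure above $\eta$ [HW87].
* **(V3)** Suppose $N\ge2$ and all members have measure at most $1/N$. With probability at least $1-1/N$, no member contains more than $Cd\log N$ of $N$ independent samples [BBL05, Theorem 5.1].

## 3 Adaptive Learnability and Generalized Smoothness

We first show that invariant classes detect every singular noise, provided the adversary is adaptive.

**Lemma 1.** *Let the singular part of $\nu$ have mass $\omega>0$. There are an invariant class of VC dimension at most $2$ and an adaptive realizable $\mathcal U_\nu$-adversary against which every algorithm makes at least $\omega T/2$ expected mistakes, for every $T$.*

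At each of infinitely many scales, the adversary may align its next center with an earlier positive point. The noise then places their difference in a small set, which a generic difference avoids. Each scale therefore carries one bit, and together the scales describe all earlier positive points.

**Proof.** *Scales.* Choose nonempty compact null sets $E_1\subseteq E_2\subseteq\cdots$ whose union $E$ has $\nu(E)=\omega$. Give $\mathbb T=(\mathbb R/\mathbb Z)^n$ the sup metric. Start from $M_1=1$. Given $M_j$, let $p_j(x)=M_jx\bmod 1$. Choose an integer $L_j\ge2$ so that the closed $3/L_j$-neighborhood $N_j$ of $p_j(E_j)$ has measure at most $2^{-j}$, and set $M_{j+1}=L_jM_j$.

For phases $\phi_j\in\mathbb T\cong[0,1)^n$, the point
$$Z(\phi)=\sum_j\lfloor L_j\phi_j\rfloor/M_{j+1}\in[0,1]^n$$
satisfies $\operatorname{dist}(p_j(Z(\phi)),\phi_j)\le1/L_j$ for every $j$. Draw independent uniform offsets $\theta_j\in\mathbb T$ and define
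$$B(h)=\{j:\operatorname{dist}(p_j(h)-\theta_j,\;p_j(E_j))\le1/L_j\}.$$

*The class.* Partition $\mathbb N$ into infinite sets $J_{i,m}$, for $1\le i<m$, and identify each with the set of finite binary strings. Given $a_1,\dots,a_{m-1}$, encode $(a_l-a_i)_{l<m}$ as an infinite binary string by a fixed Borel injection. Let $C_{i,m}(a)\subseteq J_{i,m}$ be the set of its prefixes. Even after finitely many changes, this set determines $i$, $m$ and $(a_l-a_i)_{l<m}$.

Call a sequence $(a_m)_{m\ge1}$ a *chain* if, for all $i<m$,
$$B(a_m-a_i)\,\triangle\,C_{i,m}(a)\ \text{ is finite}\qquad\text{and}\qquad B(a_i-a_m)\ \text{ is finite}.$$
Let $\mathcal F$ consist of the sets $\{a_m:m\ge1\}$, over all chains. The conditions are Borel and involve only differences, so $\mathcal F$ is an invariant class.

Take three points $a_l,a_i,a_m$ of a chain, with $l<i<m$. Suppose another chain $b$ has $b_{i'}=a_i$ and $b_{m'}=a_m$. Since $B(a_m-a_i)$ is infinite, $i'<m'$. Hence $C_{i',m'}(b)$ and $C_{i,m}(a)$ have finite symmetric difference. This gives $(i',m')=(i,m)$ and $b_l=a_l$. So no three points are shattered.

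*The adversary.* Let $a_1,\dots,a_{m-1}$ be the positive examples so far. Set $\phi_j=p_j(a_i)+\theta_j$ if $j\in C_{i,m}(a)$ for some $i<m$. Draw all other $\phi_j$ uniformly and afresh, and play $\nu_{Z(\phi)}$. If the noise lands in $E$, label the point by a fair coin. Otherwise label it $0$. The learner errs with probability at least $\omega/2$ in each round.

Given the past, $Z(\phi)$ has infinitely many independent uniform digits, so $x_t$ has no atoms. Thus the $x_t$ are almost surely distinct. For realizability, it remains to show that the positive examples form a chain.

*Realizability.* Whether a round is positive is independent of its phases. We may therefore write $a_m=Z(\phi^m)+\zeta_m$, where $\zeta_m\sim\nu(\cdot\mid E)$, and $\phi^m_j$ equals a uniform variable $u^m_j$ unless $j\in\bigcup_iC_{i,m}(a)$. All the $u^m_j,\zeta_m,\theta_j$ are independent.

Fix $i<m$. If $j\in C_{i,m}(a)$ and $j$ is large enough that $\zeta_m\in E_j$, then $j\in B(a_m-a_i)$. Call $j$ *false* if it lies in $B(a_m-a_i)\setminus C_{i,m}(a)$ or in $B(a_i-a_m)$. A false $j$ falls into one of three cases.

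1. The index $j$ lies in no $C_{i',m}(a)$. Then one of the two uniform variables $\pm(u^m_j+p_j(\zeta_m-a_i))-\theta_j$ lies in $N_j$.
2. We have $j\in C_{i',m}(a)$ with $i'\ne i$. Note that $j$ determines $i'$. Then $p_j(a_m-a_i)$ is within $1/L_j$ of $\theta_j+p_j(\zeta_m)+p_j(a_{i'})-p_j(a_i)$. Let $l=\max(i,i')$. Since $j\in J_{i',m}$ and $l<m$, we have $\phi^l_j=u^l_j$. Replace $p_j(a_l)$ by $u^l_j+p_j(\zeta_l)$, at a further cost of $1/L_j$, and call the result $X$. One of $\pm X-\theta_j$ lies in $N_j$. Both are uniform, because $u^l_j$ is independent of the other terms.
3. We have $j\in C_{i,m}(a)$. Then $j\in B(a_i-a_m)$, so the uniform variable $-2\theta_j-p_j(\zeta_m)$ lies in $N_j$.

Hence $j$ is false with probability at most $5\cdot2^{-j}$. By Borel–Cantelli, $(a_m)$ is almost surely a chain. By Fubini, we can fix offsets $\theta$ for which this remains true. ∎

**Theorem 2.** *For a noise $\nu$ on $\mathbb R^n$, the following are equivalent.*

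1. *Every invariant class of VC dimension at most $2$ is weakly learnable under $\mathcal U_\nu$.*
2. *Every invariant VC class has regret $o(T)$ against adaptive $\mathcal U_\nu$-adversaries.*
3. *$\nu\ll\lambda$.*
4. *$\mathcal U_\nu$ is generalized smooth.*

**Proof.** Lemma 1 gives (1)⇒(3). For (3)⇒(4), let $Q$ be a cube containing $[0,1]^n+\operatorname{supp}\nu$. Every $\mu\in\mathcal U_\nu$ satisfies $\mu(A)\le\sup\{\nu(A'):\lambda(A')\le\lambda(A\cap Q)\}$, so we can take $\mu_0$ uniform on $Q$. The implication (4)⇒(2) follows from [BSR26, Theorem 3]. The doubling trick gives (2)⇒(1). ∎

Unlike in [BSR26], VC dimension one is not enough. By (1), the next result applies to the singular noise $\nu_R$.

**Proposition 3.** *Let $\nu$ be a noise on $\mathbb R$ with $\nu*\nu\ll\lambda$. Every invariant class of VC dimension one has regret $o(T)$ against adaptive $\mathcal U_\nu$-adversaries.*

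### 3.1 Arbitrary Families

Lemma 1 uses the adversary's freedom to translate the noise. Without that freedom, invariant classes cannot detect the failure of generalized smoothness at all.

**Theorem 4.** *There is a convex family $\mathcal U$ on $[0,1]$ with $N_{\mathcal U}(\epsilon)=\infty$ for all $\epsilon<1$ and the following property. Every invariant class of VC dimension $d\ge1$ has regret at most $C\sqrt{dT\log T}$ against adaptive $\mathcal U$-adversaries, for all $T\ge2$.*

The family is generated by uniform distributions on sparser and sparser random sets, at rapidly decreasing scales. A hybrid argument removes these distributions one at a time, without changing the value of any shift-invariant game by much. Proposition 3 and Theorem 4 are proved in Appendix A.

## 4 Uniform Covers and Differential Privacy

**Definition 4 (Uniform cover).** A finite $\mathcal F_\epsilon\subseteq\mathcal F$ is a uniform $\epsilon$-cover if each $f\in\mathcal F$ has some $g\in\mathcal F_\epsilon$ with $\sup_{\mu\in\mathcal U}\mu(f\triangle g)\le\epsilon$.

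Uniform covers have two standard consequences, both used in [BSR26]. Against an oblivious adversary, Hedge on $\mathcal F_\epsilon$ has regret at most
$$C\sqrt{T\log|\mathcal F_\epsilon|}+\epsilon T+C\sqrt{dT}. \tag{2}$$
The last term bounds the uniform deviation over $\mathcal F\triangle\mathcal F$, by symmetrization for independent samples. Also, the exponential mechanism on $\mathcal F_\epsilon$ is $(\alpha,0)$-private and $(2\epsilon,\delta)$-accurate [KLNRS11] with sample size
$$O\big((\epsilon^{-2}+(\alpha\epsilon)^{-1})\log(|\mathcal F_\epsilon|/\delta)\big). \tag{3}$$

For invariant classes, the counterpart of [BSR26, Proposition 4 and Theorems 11–12] requires absolute continuity only on VC-sets.

**Theorem 5.** *For a noise $\nu$ on $\mathbb R^n$, the following are equivalent.*

1. *$\nu(A)=0$ for every null VC-set $A$.*
2. *Every invariant VC class has uniform covers under $\mathcal U_\nu$ at all scales.*
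3. *Every invariant VC class is purely privately learnable under $\mathcal U_\nu$.*

The proof, in Appendix B, uses pointwise compactness of VC classes in one direction and Lebesgue differentiation in the other. The next section shows that condition (1) is strictly weaker than having a density.

## 5 A Hierarchy in the VC Dimension

**Definition 5 ($k$-point smoothness).** Let $P_k$ be the law of $(w+\xi_1,\dots,w+\xi_k)$, where $w$ is uniform on $[0,1]^n$ and $\xi_i\sim\nu$, all independent. The noise $\nu$ is *$k$-point smooth* if $P_k$ has a Lebesgue density.

Fix a cube $Q\supseteq[0,1]^n+\operatorname{supp}\nu$ with uniform distribution $\mu_Q$. Put $Q'=Q+[-1,1]^n$ and
$$\kappa_k(\eta)=\sup\{P_k(W):\mu_Q^k(W)\le\eta\}.$$

**Lemma 6.** *Let $\mathcal F$ be invariant with VC dimension at most $d$. Let $k=d+1$, $N\ge2$ and $\eta_N=(Cd\log N)^{2d+1}/N$. If $f,g\in\mathcal F$ satisfy $\lambda((f\triangle g)\cap Q')\le N^{-3}$, then*
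$$\sup_{z\in[0,1]^n}\nu_z(f\triangle g)\le4\,\kappa_k(\eta_N)^{1/k}.$$

The idea is that $\mathcal F$ has about $N^d$ error regions of volume $1/N$, so few $(d+1)$-tuples lie inside a single one. If the noise charged a small disagreement region, invariance would produce such tuples at most locations.

**Proof.** We may assume $\eta_N<1$. By (V2), there is $Y\subseteq Q$ that meets every member of $\mathcal F\triangle\mathcal F$ of $\mu_Q$-measure above $1/N$, with $|Y|\lesssim dN\log N$. If the constant in $\eta_N$ is large enough, then $N\ge k$ and $|Y|\le N^2$.

Choose one function of $\mathcal F$ for each trace on $Y$. Let $\pi h$ be the chosen function with the same trace as $h$. Every error region $h\triangle\pi h$ misses $Y$, so it has $\mu_Q$-measure at most $1/N$. Define
$$W=\bigcup_{h\in\mathcal F}(h\triangle\pi h)^k .$$

We first bound $\mu_Q^k(W)$. Draw $N$ independent points from $\mu_Q$. The trace of $h\triangle\pi h$ on them is determined by the trace of $h$ on these points and $Y$. So there are at most $(N+|Y|+1)^d$ such traces. By (V3), with probability at least $1-1/N$ each has at most $s\lesssim d\log N$ points. Each then contains at most a fraction $(s/N)^k$ of the $k$-subsets of the sample. The expected fraction of $k$-subsets that lie in $W$ is $\mu_Q^k(W)$. Hence
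$$\mu_Q^k(W)\le 1/N+(N+|Y|+1)^d(s/N)^{d+1}\le\eta_N .$$

Now fix $z$ and let $\epsilon=\nu_z(f\triangle g)$. For uniform $w\in[0,1]^n$, let $f_w=f+w-z$ and $g_w=g+w-z$. These belong to $\mathcal F$, and $\nu_w(f_w\triangle g_w)=\epsilon$.

For $y\in Y$, the point $y+z-w$ is uniform on a unit cube inside $Q'$. So $y\in f_w\triangle g_w$ with probability at most $N^{-3}$. It follows that $\pi f_w=\pi g_w$ with probability at least $1/2$. On this event, $f_w\triangle g_w$ is covered by two error regions. One of them has $\nu_w$-measure at least $\epsilon/2$, so $\nu_w^k(W)\ge(\epsilon/2)^k$. Averaging over $w$ gives
$$\tfrac12(\epsilon/2)^k\le P_k(W)\le\kappa_k(\eta_N).\qquad∎$$

**Theorem 7.** *If $\nu$ is $(d+1)$-point smooth, every invariant class of VC dimension at most $d$ has uniform covers under $\mathcal U_\nu$ at all scales. If moreover $\Lambda=\|dP_{d+1}/d\mu_Q^{d+1}\|_{3/2}$ is finite, then*
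$$\log|\mathcal F_\epsilon|\lesssim d^2\log(2d/\epsilon)+d\log(\Lambda\,\lambda(Q')).$$

**Proof.** Absolute continuity gives $\kappa_{d+1}(\eta_N)\to0$. By Lemma 6, for large $N$ an $N^{-3}$-cover for Lebesgue measure on $Q'$ is a uniform $\epsilon$-cover. By (V2), it can be taken of size $(CN^3\lambda(Q'))^d$.

For the second claim, Hölder's inequality gives $\kappa_{d+1}(\eta)\le\Lambda\eta^{1/3}$. Also $\eta_N\le N^{-1/2}$ once $\log N\ge Cd\log(2d)$. So some $N$ with $\log N\lesssim\log\Lambda+d\log(2d/\epsilon)$ suffices. ∎

To state the hierarchy, call a class *easy* if it has uniform covers with $\log|\mathcal F_\epsilon|=O(\log(2/\epsilon))$, where the constant depends only on $\nu$ and the VC dimension. By (2) and (3), an easy class has oblivious regret $O(\sqrt{T\log T})$ and is purely privately learnable from $O(\alpha^{-1}\epsilon^{-2}\log(2/\epsilon\delta))$ examples, for $\alpha\le1$.

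Call a class *hard* if both of the following hold.

* Some oblivious realizable adversary forces $T/2$ expected mistakes on every algorithm, for every $T$.
* For no sample size $m\ge2$ is there a $(0.1,c_0/(m^2\log m))$-private, $(1/32,1/16)$-accurate learner. Here $c_0$ is the absolute constant from [ALMM19].

**Theorem 8.** *Let $d\ge1$.*

1. *Let $\nu$ be the law of $(u,|u|^2)\in\mathbb R^{d+1}$, with $u$ uniform on $[0,1]^d$. Under $\mathcal U_\nu$, all invariant classes of VC dimension at most $d$ are easy, and some invariant class of VC dimension $d+1$ is hard.*
2. *There is a noise on $\mathbb R$ under which all invariant classes of VC dimension at most $d$ are easy, and some invariant class of VC dimension at most $d+10$ is hard.*
3. *Under the singular noise $\nu_R$, every invariant VC class is easy.*

The proof is in Appendix C. The noise in part 1 is $(d+1)$-point smooth and fails at VC dimension $d+1$, so Theorem 7 is sharp. Part 2 shows that the hierarchy does not come from a growing ambient dimension.

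Part 3 and Lemma 1 together bear on the discussion in [BSR26, Section 3.1] of whether covers can handle adaptivity. Under $\nu_R$, all invariant VC classes have uniform covers of polynomial size, yet on one of them an adaptive adversary reduces every learner to random guessing. They also show that the target in Lemma 1 has to depend on the play. Against a target fixed in advance, Hedge on a uniform cover succeeds even when the distributions are chosen adaptively.

## 6 Discussion

The equivalences of [BSR26] depend on test classes that break the symmetry of the space. For invariant classes and additive noise, generalized smoothness is needed exactly to withstand adaptivity. Oblivious and private learning need less, and what they need depends on the VC dimension.

Two gaps remain. Condition (1) of Theorem 5 is sufficient for oblivious online learning and for approximate privacy, but we have not shown it to be necessary for either. On the line, we locate each step of the hierarchy only up to an additive constant.

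## A Proofs from Section 3

**Proof of Proposition 3.** We may discard constant functions, since they can be added back as two experts. Let
$$P=\{h:f+h\subseteq f\text{ for all }f\in\mathcal F\},$$
a universally measurable additive semigroup. If $h\notin P\cup-P$, both patterns $10$ and $01$ occur on $(0,h)$, so $11$ or $00$ does not. By invariance, one of the following then holds:

* (a) $f\cap(f+h)=\emptyset$ for all $f\in\mathcal F$;
* (b) $f^c\cap(f^c+h)=\emptyset$ for all $f\in\mathcal F$.

Suppose $\lambda(P)>0$. By Steinhaus' theorem, $P\supseteq P+P$ contains an interval, hence a half-line, say $[a,\infty)$. Every $f$ then contains a right half-line and omits a left one. This excludes (a) and (b), so $P\cup-P=\mathbb R$. A negative element would force $P=\mathbb R$, so $P=[0,\infty)$ and $\mathcal F$ consists of half-lines. Since $\nu$ has no atoms, a finite grid cuts the line into cells of mass at most $\epsilon$ under every $\nu_z$. By Azuma's inequality, the fullest cell receives at most $\epsilon T+O_\epsilon(\sqrt T)$ points in expectation. Hedge on the grid therefore has regret $\epsilon T+O_\epsilon(\sqrt T)$.

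Suppose $\lambda(P)=0$. If $\lambda(f)>0$ and $\lambda(g^c)>0$ for some $f,g\in\mathcal F$, Steinhaus' theorem shows that all small $h$ violate both (a) and (b). This is impossible, so after complementing we may assume that every $f$ is null. Then (b) never holds, and any two points of one $f$ differ by an element of $P\cup-P$. For every $c$,
$$\nu(P+c)^2\le(\nu*\nu)(P+2c)=0,$$
and likewise for $-P$. So almost surely no $f$ contains the samples of two different rounds. Always predicting $0$ has regret at most $1$. ∎

**Proof of Theorem 4.** *The family.* We construct densities $p_J\le2J$, starting with $p_1=1_{[0,1)}$. Given $p_1,\dots,p_{J-1}$, choose $\tau>0$ with $J^J\sqrt{20J\tau}\le2^{-J}$. Then choose $h$, the reciprocal of an integer, so that $4Jh\le\tau$ and
$$\|p_j(\cdot-w)-p_j\|_1\le\tau\qquad\text{for } j<J,\ 0\le w\le h. \tag{4}$$

Cut $[0,h)$ into $L$ equal cells and keep each independently with probability $1/J$. Extend periodically to a set $A$, of density $\sigma$. Let $w,w'$ be independent and uniform on $[0,h]$. For almost every $(x,w,w')$, the $2k$ points $x_i-w$ and $x_i-w'$ lie in distinct cells modulo $h$ once $L$ is large. So $\mathbb E_w\prod_{i\le k}1_A(x_i-w)\to J^{-k}$ in mean square as $L\to\infty$. We can therefore fix $A$ with $\sigma\in[1/(2J),2/J]$ such that $q=1_A/\sigma$ satisfies
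$$\int_{[0,1]^k}\Big|\mathbb E_w\prod_{i\le k}q(x_i-w)-1\Big|\,dx\le\tau\qquad\text{for }k\le J. \tag{5}$$
Set $p_J=q1_{[0,1)}$, and let $\mathcal U$ consist of all mixtures of the $p_J$.

Each $p_J$ is bounded, and the measures of the supports tend to zero. Along a sparse enough subsequence, each density gives mass at most $1-\epsilon$ to the union of the later supports. Removing that union from each support shows $N_{\mathcal U}(\epsilon)=\infty$.

*Removing one density.* Let $\Phi:\mathbb R^T\to[0,1]$ be unchanged by a common shift of its arguments. Let $v_J$ be the supremum of $\mathbb E\Phi(x_1,\dots,x_T)$ over adaptive adversaries that use only $p_1,\dots,p_J$. We claim that
$$v_J\le v_{J-1}+2^{-J}\qquad\text{for }J>T. \tag{6}$$

Take $\tau,h,q$ from stage $J$. For $\mathbf j\in[J]^k$, write $\mathbb E_{\mathbf j}$ for expectation under the product density $\prod_ip_{j_i}(x_i)$. Let $\mathbf j'$ be $\mathbf j$ with every $J$ replaced by $1$. Suppose $k\le J$, and $G:\mathbb R^k\to[0,1]$ changes by at most $\gamma$ under common shifts in $[0,h]$. Then
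$$|\mathbb E_{\mathbf j}G-\mathbb E_{\mathbf j'}G|\le\gamma+(k+1)\tau. \tag{7}$$
To see this, first shift all points by a uniform $w\in[0,h]$, at cost $\gamma$. Next replace each factor $p_j(x_i-w)$ by $p_j(x_i)$ if $j<J$, and by $q(x_i-w)1_{[0,1)}(x_i)$ if $j=J$. Each replacement costs at most $\tau$, by (4) or by $4Jh\le\tau$. Finally apply (5).

Define $V_T=\Phi$ and $V_{t-1}(x_{<t})=\max_{j<J}\int V_t(x_{<t},x)p_j(x)\,dx$, so that $V_0=v_{J-1}$. By (4) and backward induction, each $V_t$ changes by at most $T\tau$ under common shifts in $[0,h]$. Let
$$\Delta_t(x_{<t})=\int V_t(x_{<t},x)\,(p_J-p_1)(x)\,dx .$$
For $\mathbf j\in[J]^{t-1}$, expand $\mathbb E_{\mathbf j}\Delta_t^2$ into four expectations of $G=V_t(x_{<t},x)V_t(x_{<t},x')$, two with each sign. By (7) with $\gamma=2T\tau$, all four are within $5T\tau$ of the same number. Hence $\mathbb E_{\mathbf j}\Delta_t^2\le20T\tau$.

Now consider any adversary that uses $p_1,\dots,p_J$. Its law for $x_{<t}$ is dominated by the sum of the $J^{t-1}$ product densities, and $\mathbb E[V_t\mid x_{<t}]\le V_{t-1}+|\Delta_t|$. Summing over $t$ gives $\mathbb E\Phi\le V_0+J^J\sqrt{20T\tau}$, which proves (6).

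A general adversary can be viewed as drawing an index in each round. It uses only indices up to $J$ with probability tending to one as $J\to\infty$. So every $\mathcal U$-adversary has $\mathbb E\Phi\le v_T+2^{-T}$.

*Regret.* Let $N=4T^2\lceil\log T\rceil$. Run Hedge on a $1/N$-cover of $\mathcal F$ for Lebesgue measure on $[-1,2]$. Its regret is at most $C\sqrt{dT\log T}+T\,\mathbb E\Phi$, where
$$\Phi=\tfrac1T\max\Big\{\#\{t:x_t\in D\}\;:\;D\in\mathcal F\triangle\mathcal F,\ \lambda(D\cap[x_1-1,x_1+1])\le\tfrac1N\Big\}.$$
This $\Phi$ is shift invariant because $\mathcal F$ is invariant.

It remains to bound $v_T$, for which we use the coupling of [HRS24]. The densities $p_1,\dots,p_T$ are at most $2T$. Rejection sampling with $N/T$ uniform proposals per round therefore produces every $x_t$, except with probability $1/T$. Every $D$ in the maximum has $\lambda(D\cap[0,1])\le1/N$. Applying (V3) to the $N$ proposals gives $Tv_T\lesssim d\log T$. The regret is thus $O(\sqrt{dT\log T}+d\log T)$. It is also at most $T$, which gives the claim. ∎

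## B Proofs from Section 4

**Proof of Theorem 5.** *(1)⇒(2).* Let $\gamma$ be the standard Gaussian measure. By (V2), it suffices to show that $\sup_z\nu_z(f\triangle g)\to0$ uniformly as $\gamma(f\triangle g)\to0$. Suppose instead that $\gamma(f_j\triangle g_j)\to0$ while $\nu_{z_j}(f_j\triangle g_j)\ge\epsilon$. The sets $A_j=(f_j\triangle g_j)-z_j$ lie in $\mathcal F\triangle\mathcal F$ and have $\nu(A_j)\ge\epsilon$. Their Lebesgue measure in every ball tends to zero.

By Rosenthal's dichotomy [Ros74], every sequence of sets has a subsequence that either converges pointwise or is independent. Independent means that every finite intersection of distinct sets of the subsequence or their complements is nonempty. Any $2^m$ independent sets shatter $m$ points, so here a subsequence converges pointwise to a Borel set $A$. Then $\lambda(A)=0$ and $\nu(A)\ge\epsilon$. Every translate of $A$ is a pointwise limit of members of $\mathcal F\triangle\mathcal F$, so $A$ is a VC-set. This contradicts (1).

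*(2)⇒(3).* Use the exponential mechanism, as in Section 4.

*(3)⇒(1).* Let $A$ be a null VC-set with $\nu(A)=a>0$. Suppose its translates have a $(1,0)$-private, $(a/8,1/2)$-accurate learner with $m$ examples. For $z\in[0,\frac12]^n$ and $0<r\le\frac12$, let $\nu_{z,r}$ be the average of $\nu_w$ over $w\in z+[0,r]^n$. It has a density, so $\nu_{z,r}(A+z)=0$.

Label the marginal $(\nu_z+\nu_{z,r})/2\in\mathcal U_\nu$ by $A+z$. A classifier $h$ with error at most $a/8$ has $\nu_z(h)\ge3a/4$ and $\nu_{z,r}(h)\le a/4$. Now let $h$ be the learner's output on one fixed sample. By group privacy, for every $z$ and $r$ it satisfies these inequalities with probability at least $e^{-m}/2$. Hence
$$\mathbb E\int_{[0,1/2]^n}|\nu_z(h)-\nu_{z,r}(h)|\,dz\ \ge\ 2^{-n-2}ae^{-m}\qquad\text{for all }r.$$
But the left side tends to zero as $r\to0$, by Lebesgue differentiation of $z\mapsto\nu_z(h)$ and dominated convergence. ∎

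## C Proofs from Section 5

We need one criterion for each side of the hierarchy. In both lemmas, $\nu$ is a noise.

**Lemma 9.** *Let $k\ge2$ and $D=(\xi_i-\xi_k)_{i<k}$. If $D$ has a density in $L^q$, with $q>1$, so does $P_k$. On the line, this holds with $q=2$ if $\hat\nu\in L^{2k/(k-1)}(\mathbb R)$. It also holds with $q=2$ if $\nu$ lives on $[0,1)$ and has Fourier coefficients in $\ell^{2k/(k-1)}$.*

**Proof.** The pair $(D,w+\xi_k)$ is a volume-preserving linear image of $(w+\xi_i)_{i\le k}$. Given $D$, the point $w+\xi_k$ has density at most $1$. This proves the first claim.

The characteristic function of $D$ is $\hat\nu(t_1)\cdots\hat\nu(t_{k-1})\hat\nu(-\sum_it_i)$. Its squared $L^2$ norm is the $k$-fold convolution of $|\hat\nu|^2$ at $0$. By Young's inequality, this is at most $\|\hat\nu\|_{2k/(k-1)}^{2k}$, and Plancherel's theorem applies. The same computation on $\mathbb Z$ gives $D\bmod1$ an $L^2$ density. The periodic extension of that density dominates the law of $D$, which has bounded support. ∎

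**Lemma 10.** *Let $\nu(E)=1$ and $e\in[0,1]^n$. Suppose $\mathcal F$ contains functions $f_r$, for $r\in[0,1]$, with $f_r(x+qe)=1\{q<r\}$ for all $x\in E$ and rational $q\in[0,1]$. Then $\mathcal F$ is hard.*

**Proof.** Both parts are reductions from thresholds, as in [BSR26]. Draw $r=\sum_tb_t2^{-t}$ with fair bits. Play $\nu_{q_te}$, where $q_t=\sum_{s<t}b_s2^{-s}+2^{-t}$, and label by $f_r$. Almost surely $y_t=b_t$, which is independent of $x_t$ and the past.

Next, take a private learner for $\mathcal F$ and a threshold problem on $M$ rationals in $[0,1)$. Replace each example $(q,y)$ by $(qe+\xi,y)$, with independent noise. Convert the output $h$ into $q\mapsto1\{\nu_{qe}(h)>1/2\}$. This preserves privacy and at most doubles the error. By [ALMM19, Theorem 1], a $(0.1,c_0/(m^2\log m))$-private, $(1/16,1/16)$-accurate learner for thresholds on $M$ points needs $m=\Omega(\log^*M)$. Let $M\to\infty$. ∎

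**Proof of Theorem 8.** Write $k=d+1$. Part 3 follows from (1), Lemma 9 and Theorem 7.

*Part 1.* Let $V$ be the $d\times d$ matrix with rows $v_i=u_i-u_k$. The pair $(V,u_k)$ has density at most $1$, and
$$\xi_i-\xi_k=\big(v_i,\ 2\langle v_i,u_k\rangle+|v_i|^2\big).$$
Changing variables in $u_k$ shows that $D$ has a density $p\le|\det V|^{-1}$. Thus $\int p^{3/2}\le\mathbb E|\det V|^{-1/2}$. The law of $V$ is dominated by a multiple of the law of a standard Gaussian matrix. The absolute determinant of that matrix is a product of independent $\chi_1,\dots,\chi_d$ variables, so the expectation is finite. Lemma 9 and Theorem 7 give easiness.

Let $\mathcal F$ consist of the translates of $\{(x,y):y<|x|^2\}$. These are the sets on which $|x|^2-y$ plus an affine function of $x$ is positive. Affine functions form a space of dimension $d+1$, so $\mathcal F$ has VC dimension $d+1$ [WD81]. Lemma 10 applies with $E$ the paraboloid, $e$ the last basis vector and $f_r=\{y<|x|^2+r\}$.

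*Part 2: the noise.* Let $s=k/(k+1)$. Let $K\subseteq[1,2]$ be a two-piece self-similar Cantor set of dimension $s/2$, with natural measure $\theta$. Then $\theta(I)=O(|I|^{s/2})$ for intervals $I$, and $K$ is covered by $O(\delta^{-s/2})$ intervals of length $\delta$.

Let $B$ be a Brownian motion and $\nu_0=B_*\theta$. By Kahane's theorem [Kah85, Ch. 17], this bound on $\theta$ implies that almost surely
$$|\hat\nu_0(t)|=O\big(|t|^{-s/2}\sqrt{\log|t|}\big)\qquad\text{as }|t|\to\infty.$$
Since $sk/(k-1)>1$, we have $\hat\nu_0\in L^{2k/(k-1)}$.

View $\mathbb R/\mathbb Q$ as a vector space over $\mathbb Q$, and let bars denote images in it. We claim that, almost surely,
$$|S|\le(k+1)\dim\operatorname{span}\bar S\qquad\text{for every finite }S\subseteq B(K). \tag{8}$$
We use the standard covering argument for rational independence of Brownian images. A violation with $|S|=m$ gives distinct times $t_1,\dots,t_m\in K$ and $\ell>sm$ independent rational equations $M(B(t_i))_i=b$. By countability, we may fix $m$, $M$, $b$ and a positive lower bound on the gaps between the times.

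The admissible tuples have a $\delta$-net of size $O(\delta^{-sm/2})$. At each net point, $M(B(t_i))_i$ is Gaussian in $\mathbb R^\ell$ with uniformly bounded density. Choose $a<1/2$ with $a\ell>sm/2$. The probability that some net point solves the equations within $\delta^a$ is $O(\delta^{a\ell-sm/2})$, which tends to zero. Brownian paths are Hölder continuous with an exponent above $a$, so an exact solution forces this event for all small $\delta$. This proves (8). Fix a path with both properties.

By (8), each coset of $\mathbb Q$ contains at most $k+1$ points of $B(K)$. Split $B(K)$ into $k+1$ Borel sets according to the number of smaller points in the same coset. One part $E$ has $\nu_0(E)>0$, and it has at most one point in each coset. Let $\nu=\nu_0(\cdot\mid E)$. It is dominated by a multiple of $\nu_0$, so its law $P_k$ has an $L^2$ density by Lemma 9. Theorem 7 gives easiness.

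*Part 2: the hard class.* Let
$$\mathcal F=\big\{\,w+E+(\mathbb Q\cap(-\infty,r))\;:\;w,r\in\mathbb R\,\big\}.$$
This class is invariant. It is hard by Lemma 10, with $w=0$ and $e=1$.

Suppose it shatters a set $X$ of $m=k+10$ points. Each member meets each coset of $\mathbb Q$ in a downward closed set, so the points of $X$ lie in distinct cosets. Let $L=\operatorname{span}\bar X$. Call a coset of $L$ *heavy* if it contains at least $k+2$ points of $\bar E$.

Take any $t$ heavy cosets and a finite $S\subseteq\bar E$ inside them, with at least $k+2$ points in each. By (8),
$$|S|\le(k+1)(m+t)\le(k+1)\big(m+|S|/(k+2)\big).$$
So the heavy cosets contain at most $(k+1)(k+2)m$ points of $\bar E$ in total.

If a member with shift $w$ contains $k+2$ points of $X$, then $\bar w=\bar x-\bar y$ for $k+2$ pairs $(x,y)\in X\times E$. These $\bar y$ are distinct and lie in $L-\bar w$, which is therefore heavy. Counting pairs, at most $(k+1)m^2$ values of $\bar w$ arise in this way. Members with the same $\bar w$ are nested, so they have at most one trace of size $k+2$. Shattering therefore requires
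$$\binom{k+10}{8}\le(k+1)(k+10)^2 .$$
The ratio of the left side to the right is $495/432$ at $k=2$ and increases with $k$, a contradiction. Hence the VC dimension is at most $k+9=d+10$. ∎
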